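\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Jrel}{J^{\mathrm{rel}}}
\newcommand{\dpt}{\texttt{mmDPT}\xspace}
\newcommand{\fade}{\texttt{FADE}\xspace}

\begin{document}

\title{A Square-Root Law for the Delay Cost of Per-Slot Fairness in Dense mmWave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the data packet transmission problem (\dpt) of Wang et al., each link between $M$ users and $N$ access points (APs) has its own queue, and a fairness constraint lets each AP accept at most $B$ requests per slot. We ask how much delay is lost by enforcing the constraints in every slot, instead of on average, when the network grows but $B$ need not. The resulting restless bandit has a growing number of constraints, budgets as small as one, and arms that mix ever more slowly, so known asymptotic optimality theorems do not apply. For heterogeneous link rates of order $1/N$ and load bounded away from one, the delay is of order $N$ slots. We give an index policy whose delay exceeds the linear programming (LP) bound by $O(\sqrt N)$ slots, uniformly in $M$ and $B$, with no attractor or nondegeneracy assumption. This order is optimal: the fairness constraint alone can cost every policy $\sqrt N/40$ slots. The policy lets delivered packets fade gradually from the queue count and solves one assignment problem per slot. For ON/OFF links and users that send in every slot, we also prove a delay bound that holds for every topology and all link rates.
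\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{lockage} makes any single millimeter wave (mmWave) link unreliable, so a dense deployment offers each user many access points (APs). Wang, Xiong, Zhang, Zeng, Li and Panwar \cite{source} model the resulting routing problem, called \dpt, as a restless bandit whose arms are the user--AP links. Each link has its own queue and its own random channel. A request must be placed on a link as soon as it is generated, and a \emph{fairness constraint} allows at most $B$ requests per AP in a slot. For example, if $N$ users send in every slot to $N$ APs and $B=1$, the arrivals of each slot must form a perfect matching.

The policy of \cite{source} is derived from Whittle's relaxation \cite{whittle}, which imposes the constraints only on time averages. The relaxed controller can refill a fast link as soon as it empties. The real controller must wait until that link fits into an assignment of all current requests, and completing the assignment may force other requests onto slow or occupied links. This leads to our question: \textit{how much delay do the per-slot constraints cost in a large network, if the AP budget $B$ is not allowed to grow with it?}

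A user generates at most one request per slot and has $N$ links. Links of comparable quality therefore carry a nonvanishing load only if their rates are of order $1/N$, in which case the delay is of order $N$ slots. We show that the worst-case cost of the per-slot constraints in this regime is $\Theta(\sqrt N)$ slots.

\noindent\textbf{Limitations of Existing Results.} The optimality theorem of \cite{source}, in the tradition of \cite{weber,verloop}, assumes a global attractor and gives no rate. It also multiplies $M$, $N$ and $B$ by a common factor $\rho$, so that the APs can accept $\rho^2NB$ requests per slot while at most $\rho M$ arrive. Other work removes the attractor assumption \cite{hong} and allows all arms to be different \cite{zhang,narasimha}. In particular, Zhang, Hong and Wang \cite{zhang} obtain a per-arm gap of order $(\text{number of arms})^{-1/2}$. They require a fixed number of constraints, budgets proportional to the number of arms, and bounded mixing times. All three requirements fail here, and so does that rate: in our lower bound the gap per arm has order $(\text{number of arms})^{-1/4}$.

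In load balancing, Weng, Zhou and Srikant \cite{weng} prove asymptotic delay optimality for finitely many server types on a well-connected graph, with an error bound of order $N^{-1/3}$ for $N$ servers at fixed load and buffer size. No constraint couples different arrivals in their model. Combinatorial blocking bandits do have such constraints, but the guarantees in \cite{atsidakou} are constant-factor approximations. The input-queued switch \cite{mckeown,stz} imposes a matching constraint on departures. There, Ameen and Wang \cite{ameen} come within a logarithm and an arbitrarily small power of the conjectured scaling for uniform traffic. A switch may leave ports unused, and its arrivals are exogenous. In \dpt every request must be matched, and the vacancies to be filled depend on the earlier decisions of the policy.

\noindent\textbf{A Fading Index for \dpt.} Our policy, \fade, gives each link an index that is affine in its queue length, except that a delivered packet leaves the count gradually. It then computes an assignment of minimum total index. We obtain three results.
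\begin{itemize}
\item \textbf{Square-Root Gap in Dense Networks.} The delay of \fade is within $O(\sqrt N)$ slots of the LP bound, uniformly in $M$ and $B$ (Theorem~\ref{thm:dense}). Requests may be random, all links may be different, and a link may deliver several packets per slot, as in \cite{source}.
\item \textbf{A Bound for Every Topology.} For ON/OFF links and users that send in every slot, the delay $J$ satisfies $\sqrt J\le\sqrt{L_\delta}+5/\delta$, where $L_\delta$ is the LP value with link utilizations capped at $1-\delta$ (Theorem~\ref{thm:any}). Nothing is assumed about connectivity or about the ratios between rates.
\item \textbf{Matching Lower Bound.} In a dense network with two link rates and $B=1$, the relaxed problem comes within half a slot of the LP bound, while every policy obeying per-slot fairness exceeds that bound by at least $\sqrt N/40$ slots (Theorem~\ref{thm:lower}).
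\end{itemize}

The main step is a leave-one-out argument. The dual prices of an assignment are determined by at most $2M$ links, and erasing a recent delivery on any other link changes neither the past decisions nor the current prices. Counting the few elements that determine an optimum is the idea behind the sampling lemmas of Clarkson \cite{clarkson} and G\"artner and Welzl \cite{gartner}, and a related conditioning appears in \cite{dyer}. Hong \cite{hongloo} uses a different leave-one-out technique, which removes a server, for multiserver queues. Priority by elapsed time is familiar from oldest-cell-first scheduling \cite{mckeown} and longest-idle-server routing \cite{atar}.

\section{System Model and Problem Formulation}

\subsection{System Model}

There are users $m\in[M]$, APs $n\in[N]$, a set of links $\cE\subseteq[M]\times[N]$, and an integer budget $B\ge1$. We write $e=(m,n)$ for a link. For a vector $f$ indexed by links, $f_{m\cdot}$ and $f_{\cdot n}$ are its sums at user $m$ and at AP $n$.

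In slot $t=0,1,\dots$, user $m$ generates a request with probability $p_m>0$. Let $\cM(t)$ be the set of users that do so, and let $\lambda=\sum_mp_m$. Link $e$ can deliver $C_e(t)\in\{0,\dots,d\}$ packets, where
\[
\mu_{e,j}:=\Pb(C_e(t)\ge j)>0,\qquad 1\le j\le d .
\]
All requests and channel values are independent. If $d=1$ we call the links \emph{ON/OFF} and write $\mu_e=\mu_{e,1}$. The controller knows the parameters and sees $\cM(t)$ before acting. It learns $C_e(t)$ at the end of the slot.\footnote{Observing deliveries is enough. When $C_e(t)$ is censored by the queue length, the controller can draw it from its conditional law.}

\subsection{MDP-based Problem Formulation}

\textbf{State.} The queue of link $e$ holds $S_e(t)$ requests, with $S_e(0)=0$. We write $|S|=\sum_eS_e$.

\textbf{Action.} The controller picks an \emph{assignment} $A(t)\in\{0,1\}^{\cE}$, that is, a vector with
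\begin{align}
A_{m\cdot}(t)&=\one\{m\in\cM(t)\},\quad m\in[M],\label{eq:user}\\
A_{\cdot n}(t)&\le B,\quad n\in[N].\label{eq:fair}
\end{align}
We assume that an assignment exists when $\cM(t)=[M]$. On the complete graph this means $M\le NB$.

\textbf{Transitions.} Link $e$ delivers $D_e(t)=\min\{S_e(t),C_e(t)\}$ packets, and $S_e(t+1)=S_e(t)-D_e(t)+A_e(t)$.

\textbf{Objective.} For a process $X$, let $\av{X}=\frac1T\sum_{t<T}\E X(t)$, with the horizon $T$ left implicit. In line with Little's law, the mean delay of a policy $\pi$ is
\[
J(\pi)=\frac1\lambda\limsup_{T\to\infty}\av{|S|},\qquad J^*=\inf_\pi J(\pi).
\]
This is the model of \cite{source} with two adjustments, both of which prevent a policy from saving delay by losing requests. Buffers are unbounded, and \eqref{eq:user} is an equality.

\section{Index Policy Design and Analysis}

\subsection{The Relaxed Problem}

Let $\Jrel$ be the optimal delay when \eqref{eq:user} and \eqref{eq:fair} are replaced by $\lim_T\av{A_{m\cdot}}=p_m$ and $\limsup_T\av{A_{\cdot n}}\le B$. We compare our policy with a static LP that lies below even this value. For $0\le\delta<1$, define
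\begin{equation}\label{eq:lp}
\begin{aligned}
L_\delta=\min_x\quad&\frac1\lambda\sum_{e,j}\frac{x_{e,j}}{\mu_{e,j}}\\
\text{s.t.}\quad&\sum_{n,j}x_{(m,n),j}=p_m\ \ \forall m,\qquad\sum_{m,j}x_{(m,n),j}\le B\ \ \forall n,\qquad 0\le x_{e,j}\le(1-\delta)\mu_{e,j}\ \ \forall e,j .
\end{aligned}
\end{equation}
Here $x_{e,j}$ is the rate of deliveries from position $j$ of queue $e$.

\begin{lemma}\label{lem:lp}
$L_0\le\Jrel\le J^*$.
\end{lemma}
\begin{proof}
The second inequality is immediate. For the first, take a relaxed policy with finite delay. There is a sequence of horizons along which $\E|S(T)|$ is bounded and all the limits $x_{e,j}=\mu_{e,j}\lim\av{\one\{S_e\ge j\}}$ exist. Along it, $\av{A_e}-\av{D_e}=\E S_e(T)/T\to0$ and $\av{D_e}\to\sum_jx_{e,j}$. Hence $x$ is feasible for $\delta=0$. Finally, $\sum_j\one\{S_e\ge j\}\le S_e$.
\end{proof}

\subsection{The \fade Index Policy}\label{sec:policy}

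\textbf{ON/OFF Links.} The policy has parameters $\Lambda\ge1$ and $\tau\in(0,1)$. Link $e$ uses the window $w_e=\lceil\tau/\mu_e\rceil$, so that
\begin{equation}\label{eq:window}
(w_e-1)\mu_e<\tau\le w_e\mu_e .
\end{equation}
It keeps a \emph{residue} $R_e(t)\in[0,1)$ of its last delivered packet, with $R_e(0)=0$ and
\begin{equation}\label{eq:residue}
R_e(t+1)=\begin{cases}
0,&A_e(t)=1,\\
1-1/w_e,&A_e(t)=0,\ D_e(t)=1,\\
(R_e(t)-1/w_e)^+,&A_e(t)=D_e(t)=0.
\end{cases}
\end{equation}
Its index is
\begin{equation}\label{eq:index}
g_e(t)=\frac{1+\Lambda U_e(t)}{\mu_e},\qquad U_e(t)=S_e(t)+R_e(t).
\end{equation}
Thus the index of a link that has long been empty is its mean transmission time. Algorithm~\ref{alg} gives the policy.

\begin{algorithm}[t]
\caption{\fade for ON/OFF links}\label{alg}
\begin{algorithmic}[1]
\Require $\Lambda$, $\tau$, and a fixed total order on assignments
\For{$t=0,1,\dots$}
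\State Observe $\cM(t)$ and compute the indices \eqref{eq:index};
\State Let $A(t)$ be the first assignment that minimizes $\sum_eg_e(t)A_e$;
\State Observe the deliveries and update the residues by \eqref{eq:residue}.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Several Packets per Slot.} For $d>1$, split link $e$ into $d$ virtual ON/OFF links $(e,j)$. The virtual link $(e,j)$ has its own queue $S_{e,j}$ and is ON when $C_e(t)\ge j$. The virtual links of one physical link are dependent, so we keep them apart. Give each link a shift $s_e\in\mathbb Z_d$, and let \emph{lane} $\ell\in\mathbb Z_d$ consist of the virtual links $(e,j)$ with $j\equiv\ell+s_e\pmod d$. The shifts are chosen in Lemma~\ref{lem:lanes}.

In each slot, one lane is drawn uniformly and independently. It receives all the requests of the slot and assigns them by Algorithm~\ref{alg}, while the other lanes see an empty arrival set. A request assigned to $(e,j)$ is physically sent on $e$, so \eqref{eq:user} and \eqref{eq:fair} hold. The virtual queues of $e$ together lose at most $C_e(t)$ requests in slot $t$. By induction,
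\begin{equation}\label{eq:dominate}
S_e(t)\le\sum_jS_{e,j}(t).
\end{equation}

\subsection{Asymptotic Optimality}

\begin{assumption}[Dense network]\label{ass}
All links are present and $M\le NB$. There are constants $\kappa\ge1$ and $\varepsilon\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] $p_m\ge1/\kappa$ and $1/(\kappa N)\le\mu_{e,j}\le\kappa/N$ for all $m,e,j$;
\item[(b)] LP \eqref{eq:lp} with $\delta=\varepsilon$ has a feasible point $x^\circ$ whose load on every AP is at most $(1-\varepsilon)B$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:dense}
There are constants $\Lambda$, $C$ and $N_0$, depending only on $(\kappa,d,\varepsilon)$, with the following property. In every network that satisfies Assumption~\ref{ass} and has $N\ge N_0$, the policy \fade with $\tau=N^{-1/2}$ satisfies
\[
L_0\le\Jrel\le J^*\le J(\fade)\le L_0+C\sqrt N .
\]
If $d=1$ and $p_m=1$ for all $m$, the AP loads in Assumption~\ref{ass}(b) need only be at most $B$.
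\end{theorem}

Since $L_0\ge N/\kappa$, the relative gap is $O(N^{-1/2})$. The last clause covers $M=N$ and $B=1$, where every slot needs a perfect matching. For $d=1$ the policy never solves \eqref{eq:lp}.

Our second result does not use Assumption~\ref{ass}.

\begin{theorem}\label{thm:any}
Consider any network of ON/OFF links with $p_m=1$ for all $m$, and any $\delta\in(0,1)$ for which \eqref{eq:lp} is feasible. With $\Lambda=1/\delta$ and $\tau$ as in \eqref{eq:tau} below,
\[
\sqrt{J(\fade)}\le\sqrt{L_\delta}+\frac5\delta .
\]
\end{theorem}

\begin{remark}
Fix $\varepsilon$, and take any sequence of such networks with $L_\varepsilon=O(L_0)$ and $L_0\to\infty$. Convexity gives $L_\delta\le L_0+(\delta/\varepsilon)L_\varepsilon$ for $\delta\le\varepsilon$, so the choice $\delta=L_0^{-1/4}$ yields $J^*\le L_0+O(L_0^{3/4})$. The relaxation is therefore asymptotically exact whatever the topology.

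Theorem~\ref{thm:any} also allows the load to approach one. If $M=N$, $B=1$ and all $N^2$ links have rate $1/((1-\varepsilon)N)$, then $L_\varepsilon=L_0=(1-\varepsilon)N$. So \fade is asymptotically optimal as $\varepsilon\to0$, provided that $\varepsilon\sqrt N\to\infty$.
\end{remark}

\subsection{Proof Sketch of Theorems~\ref{thm:dense} and~\ref{thm:any}}\label{sec:sketch}

We state the three main lemmas here and give complete proofs in Section~\ref{sec:app}. The lemmas concern Algorithm~\ref{alg} on independent ON/OFF links. So that they apply to a lane, we assume only that the sets $\cM(t)$ are i.i.d.\ over time and independent of the channels. Put
\[
q_m=\Pb(m\in\cM(t))>0,\qquad\xi_m(t)=\one\{m\in\cM(t)\}/q_m .
\]
Then $\xi_m(t)$ has mean one and is independent of $(S(t),R(t))$.

\textbf{Few Links Determine the Prices.} We use the minimal equilibrium prices of the assignment market \cite{demange}. They serve only in the analysis.

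\begin{lemma}\label{lem:prices}
Given $\cM$ and $g$, let $A$ be the assignment selected by Algorithm~\ref{alg}. There are prices $(a_m)_{m\in\cM}$ and $(b_n)_{n\in[N]}$ and a set of links $\cH$, all functions of $(\cM,g)$, such that:
\begin{enumerate}
\item[(i)] $b\ge0$, $a_m-b_n\le g_{mn}$ on all links with $m\in\cM$, and $\sum_eg_eA_e=\sum_ma_m-B\sum_nb_n$;
\item[(ii)] $\cH$ contains the selected links, and $|\cH|\le2|\cM|$;
\item[(iii)] raising the index of an unselected link $e$ leaves $A$ unchanged, and if $e\notin\cH$ it also leaves $(a,b)$ unchanged.
\end{enumerate}
\end{lemma}

For $m\in\cM(t)$, express the price of link $e=(m,n)$ in packets by defining $y_e$ through
\[
a_m-b_n=\frac{1+\Lambda y_e}{\mu_e}.
\]
Part (i) says that $y_e\le U_e$. Let $W_e=(S_e-1)^+$ be the number of requests waiting behind the first. Put $Z_e=\max\{y_e,W_e\}$ if $m\in\cM(t)$, and $Z_e=0$ otherwise. Then $0\le Z_e\le U_e$.

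\textbf{Leaving One Delivery Out.} An old residue can survive only if the price of its link is low. Outside $\cH$, the price would be equally low had the delivery not occurred. This bounds the probability of a residue by the average gap between index and price.

\begin{lemma}\label{lem:loo}
For every link $e=(m,n)$ and every slot,
\[
(1-\tau)\,\Pb(R_e>0)\le\mu_ew_e\,\E[U_e-\xi_mZ_e]+\frac{\Pb(e\in\cH)}{q_m}.
\]
\end{lemma}

\textbf{Reduction to a Single Slot.} In the drift of $\binom{S_e}2-R_e$, Lemma~\ref{lem:loo} cancels the term linear in $S_e$ exactly. What remains involves the prices.

\begin{lemma}\label{lem:master}
Let $\Delta=\sum_e\big[g_eA_e-\xi_m(\Lambda Z_e-W_e)\big]$. For every horizon $T$,
\[
(1-2\Lambda\tau)\av{|S|}\le\av{\Delta}+\frac{3\Lambda\sum_mq_m}{\tau\min_mq_m}+\frac\Lambda T\sum_e\frac1{\mu_e}.
\]
\end{lemma}

\textbf{Bounding $\Delta$.} The quantity $\Delta$ is at most a dual objective of the static LP, evaluated at the current prices. Weak duality therefore bounds it in every state, and this is why no attractor is needed. Reducing all link capacities by the fraction $1/\Lambda$ gives Theorem~\ref{thm:any}. For Theorem~\ref{thm:dense} we reduce only the capacities of links with waiting requests. In a dense network this costs a constant per link, which a constant $\Lambda$ absorbs. The two remaining errors per request are of order $\tau N$ and $1/\tau$, and they balance at $\tau=N^{-1/2}$.

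\section{The Cost of the Fairness Constraint}

Let $N\ge8$ be divisible by $4$. Take the complete graph with $M=N/2$, $B=1$, $d=1$ and $p_m=1$. One quarter of the APs are \emph{fast}, and their links have rate $2/N$. All other links have rate $1/N$. Assumption~\ref{ass} holds with $\kappa=2$, $\varepsilon=1/5$ and $x^\circ=\frac45\mu$. The LP saturates the fast links, which carry half of the traffic, so $L_0=3N/4$.

\begin{theorem}\label{thm:lower}
In this network,
\[
\Jrel\le L_0+\frac12\qquad\text{and}\qquad J^*\ge L_0+\frac{\sqrt N}{40}.
\]
The lower bound remains true if \eqref{eq:user} is imposed only on average.
\end{theorem}

\begin{remark}
To meet the LP bound, a fast AP would have to replace each delivered packet at once. Its deliveries fluctuate around one per slot, while it can accept at most one request per slot. It therefore keeps on the order of $\sqrt M$ idle links or waiting requests. Together, Theorems~\ref{thm:dense} and~\ref{thm:lower} show that the largest value of $J^*-\Jrel$ over dense networks with these constants is $\Theta(\sqrt N)$.
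\end{remark}

\section{Conclusion}

In dense networks, the per-slot constraints of \dpt cost a vanishing fraction of the delay even when $B=1$. The worst-case cost is $\Theta(\sqrt N)$ slots, and a fading index combined with exact assignment attains this order. We have not optimized the constants, and we have assumed known rates. We do not know whether the exponent $3/4$ for general topologies can be lowered to $1/2$, or whether the greedy sorting of \cite{source}, with suitable indices, achieves the same order.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:prices}}

Let $n(m)$ be the AP that $A$ gives to $m\in\cM$. Call an AP \emph{full} if it receives $B$ requests. Let $\mathcal B$ be the set of vectors $b\ge0$ with
\begin{equation}\label{eq:envy}
b_n\ge b_{n(m)}+g_{m,n(m)}-g_{mn}\qquad\text{for all }(m,n)\in\cE,\ m\in\cM .
\end{equation}
The assignment polytope is integral, so by LP duality $\mathcal B$ contains a vector that vanishes at every AP that is not full. Since $\mathcal B$ is closed and is preserved by coordinatewise minima, it has a least element $b$. This element also vanishes at those APs. With $a_m=g_{m,n(m)}+b_{n(m)}$ we obtain (i).

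Draw an arc $n(m)\to n$ for each unselected link $(m,n)$ at which \eqref{eq:envy} is tight. Every AP can be reached from $\{n:b_n=0\}$, since otherwise we could lower $b$ slightly on all unreachable APs and remain in $\mathcal B$. Choose a spanning forest of arcs directed away from this set. It has one arc for each AP with $b_n>0$, and hence at most $|\cM|/B$ arcs. Let $\cH$ consist of the corresponding links and the selected links. This gives (ii).

Now raise the index of an unselected link $e$. The set of minimizing assignments can only shrink, and it still contains $A$, so $A$ is still the first. The vector $b$ still satisfies \eqref{eq:envy}. If $e\notin\cH$, the constraints along the forest are unchanged, and they force every nonnegative solution of \eqref{eq:envy} to be at least $b$. So $b$ and $a$ are unchanged. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:loo}}

Fix $e=(m,n)$ and $t$, and drop the subscript $e$. For $1\le k\le w-1$, define the events
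\begin{align*}
E_k&=\{m\in\cM(t),\ e\notin\cH(t),\ R(t)=1-k/w\},\\
F_k&=\{m\in\cM(t),\ S(t)\ge1,\ y(t)\le S(t)-k/w\}.
\end{align*}
We claim that
\begin{equation}\label{eq:flip}
(1-\tau)\Pb(E_k)\le\mu\,\Pb(F_k).
\end{equation}
If $k>t$, then $E_k$ is empty. Otherwise, condition on all arrival sets and on all channel values except the block $(C_e(t-k),\dots,C_e(t-1))$. Suppose that $E_k$ holds for some value of the block, and call the resulting trajectory the \emph{first run}. By \eqref{eq:residue}, in this run link $e$ delivers in slot $t-k$ and makes no later delivery before slot $t$. It is not selected in slots $t-k,\dots,t-1$, and it is not selected in slot $t$ because $e\notin\cH(t)$. With $s=S(t-k)\ge1$, we therefore have $U<s$ in slots $t-k+1,\dots,t$, and $U(t)=s-k/w$.

In the \emph{second run}, set the whole block to zero. The runs agree up to and including the assignment of slot $t-k$. Suppose that their assignments agree before some slot $t'\in\{t-k+1,\dots,t\}$. Then in slot $t'$ all other links have the same indices in both runs, while link $e$ has $U\ge S=s$ in the second run. Its index has been raised, so by Lemma~\ref{lem:prices}(iii) the assignments agree in slot $t'$ too. By induction they agree through slot $t$.

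In slot $t$ the prices also agree, since $e\notin\cH(t)$ in the first run. The second run thus has $S(t)=s$ and $y(t)\le s-k/w$, which means that it satisfies $F_k$.

Consequently, whenever $E_k$ has positive conditional probability, $F_k$ has conditional probability at least $(1-\mu)^k\ge1-k\mu\ge1-\tau$, by \eqref{eq:window}. The conditional probability of $E_k$ is always at most $\mu$, since $E_k$ requires $C_e(t-k)=1$. This proves \eqref{eq:flip}.

If $m\in\cM(t)$ and $S\ge1$, the number of $k$ for which $F_k$ holds is at most
\[
w\min\{(S-y)^+,1\}=w\,(S-Z)^+\le w\,(U-Z).
\]
If $S=0$ this number is zero, and $U-Z\ge0$ still holds. Summing \eqref{eq:flip} over $k$ gives
\[
(1-\tau)\Pb(R>0,\ m\in\cM)\le\mu w\,\E\big[\one\{m\in\cM\}(U-Z)\big]+\Pb(e\in\cH).
\]
Divide by $q_m$ and use the independence of $\cM(t)$ from $(R(t),U(t))$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:master}}

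Fix a link and drop subscripts. Let $\Phi=S(S-1)/2-R$, and let $h=\av{\one\{e\in\cH\}}/q$. In one slot, $S(S-1)/2$ increases by $AS-DS+(1-A)D$. Checking the three cases of \eqref{eq:residue} then gives
\[
\Phi(t+1)-\Phi(t)\le AU-DS+D\Big(R+\frac1w\Big)+\frac{\one\{R>0\}}w .
\]
We have $\Phi(0)=0$, $\Phi\ge-1$, $\E[DS]=\mu\E S$ and $\E[DR]\le\mu\E R$. Hence
\begin{equation}\label{eq:drift}
\mu\av S\le\av{AU}+\mu\av R+\frac{\av D+\av{\one\{R>0\}}}w+\frac1T .
\end{equation}
One delivery makes $R$ positive for at most $w-1$ slots, and contributes at most $(w-1)/2$ to $\sum_tR(t)$. With \eqref{eq:window}, this gives
\begin{equation}\label{eq:count}
\av{\one\{R>0\}}\le w\av D,\qquad2\mu\av R\le\tau\av D .
\end{equation}
Lemma~\ref{lem:loo} and the first inequality in \eqref{eq:count} yield
\[
\frac{\av{\one\{R>0\}}}w\le\tau\av D+\mu\av S+\mu\av R-\mu\av{\xi Z}+\frac hw .
\]
Substitute this into \eqref{eq:drift}. The terms $\mu\av S$ cancel, and the second inequality in \eqref{eq:count} leaves
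\[
\mu\av{\xi Z}\le\av{AU}+2\tau\av D+\frac{\av D+h}w+\frac1T .
\]
Since $\av D\le\mu\av S$ and $\mu w\ge\tau$,
\begin{equation}\label{eq:link}
\av{\xi Z}\le\frac{\av{AU}}\mu+2\tau\av S+\frac{\av D+h}\tau+\frac1{\mu T}.
\end{equation}
The queue starts empty, so $\av D\le\av A$. Also $\av W=\av{\xi W}$. Therefore
\[
\av S=\frac{\av D}\mu+\av W\le\frac{\av A}\mu+\av{\xi W}=\av{gA}-\Lambda\frac{\av{AU}}\mu+\av{\xi W}.
\]
Use \eqref{eq:link} to eliminate $\av{AU}$, and sum over the links. The lemma follows because $\sum_e\av{D_e}\le\sum_mq_m$ and, by Lemma~\ref{lem:prices}(ii), $\sum_eh_e\le2\sum_mq_m/\min_mq_m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:any}}

Here $\xi_m=q_m=1$ and $\lambda=M$. Let $x$ attain $L_\delta$. By Lemma~\ref{lem:prices}(i), in every slot
\[
\sum_eg_eA_e\le\sum_ex_e(a_m-b_n)=\sum_e\frac{x_e}{\mu_e}(1+\Lambda y_e)\le ML_\delta+(\Lambda-1)\sum_ey_e^+ ,
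\]
where we used $(1-\delta)\Lambda=\Lambda-1$. Moreover, $\Lambda Z_e-W_e\ge(\Lambda-1)Z_e\ge(\Lambda-1)y_e^+$. Thus $\Delta\le ML_\delta$.

Put $H=6/\delta^2$ and choose
\begin{equation}\label{eq:tau}
\tau=\frac{\delta\sigma}2,\qquad\sigma=\frac{\sqrt H}{\sqrt{L_\delta+H}+\sqrt H}.
\end{equation}
Letting $T\to\infty$ in Lemma~\ref{lem:master} gives
\[
J(\fade)\le\frac{L_\delta+H/\sigma}{1-\sigma}=\big(\sqrt{L_\delta+H}+\sqrt H\big)^2\le\big(\sqrt{L_\delta}+2\sqrt H\big)^2 ,
\]
and $2\sqrt6<5$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dense}}

\subsubsection{Balancing the lanes}
Let $x^*$ attain $L_0$, and let $x^\circ$ be as in Assumption~\ref{ass}. A \emph{node} is a user or an AP.

\begin{lemma}\label{lem:lanes}
The shifts can be chosen so that, for each of the flows $x^*$ and $x^\circ$, each node and each lane, the flow of that lane at the node is within $\eta:=4d\kappa/N$ of $1/d$ times the total flow at the node.
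\end{lemma}
\begin{proof}
We use the rounding method of Beck and Fiala \cite{beck}. Give each link a probability vector on $\mathbb Z_d$, initially uniform. The $2d$ lane flows at a node are linear in these vectors, and they start at their targets. Call a link \emph{undecided} if its vector has at least two positive entries. Call a node \emph{active} if it meets more than $4d$ undecided links.

If $k\ge1$ links are undecided, fewer than $k/(2d)$ nodes are active, so preserving their lane flows imposes fewer than $k$ equations. The positive entries have at least $k$ degrees of freedom. We can therefore move them, preserving these flows, until one more entry becomes zero. Repeat until all links are decided. Once a node is inactive, at most $4d$ of its links change, and each contributes between $0$ and $\kappa/N$ to a lane flow.
\end{proof}

\subsubsection{Prices in a dense static problem}
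Consider $r\ge1$ users, with $r\le NB$, and the following problem on the complete bipartite graph:
\begin{equation}\label{eq:static}
V=\min\Big\{\sum_ec_ef_e:\ f_{m\cdot}=1,\ f_{\cdot n}\le B,\ 0\le f\le u\Big\}.
\end{equation}
Its dual maximizes $\sum_m\alpha_m-B\sum_n\beta_n-\sum_eu_e\nu_e$ over $\alpha$ and $\beta\ge0$, where $\nu_e=(\alpha_m-\beta_n-c_e)^+$.

\begin{lemma}\label{lem:dual}
Suppose that $0\le c_e\le\bar c$ and $1/(\gamma N)\le u_e\le\gamma/N$ for all $e$, and that \eqref{eq:static} has a feasible point $f^\circ\le(1-\theta)u$ with $\theta>0$. Then some optimal dual solution has all $\alpha_m$, $\beta_n$ and $\nu_e$ in $[0,(3+\gamma^3/\theta^2)\bar c]$.
\end{lemma}
\begin{proof}
Take optimal solutions $f$ and $(\alpha,\beta)$. By complementary slackness,
\[
f_e>0\Rightarrow\alpha_m\ge\beta_n,\qquad f_e<u_e\Rightarrow\alpha_m\le\beta_n+\bar c,\qquad\beta_n>0\Rightarrow f_{\cdot n}=B .
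\]
If every $\beta_n$ is positive, then $r=NB$, and subtracting $\min_n\beta_n$ from all prices preserves optimality. So we may assume that $\mathcal N_0=\{n:\beta_n=0\}$ is nonempty. Let $\bar\alpha=\max_m\alpha_m$. The implications above show that all $\alpha_m$, $\beta_n$ and $\nu_e$ lie in $[0,\bar\alpha]$. We may assume that $\bar\alpha>3\bar c$.

First, $\sum_m\alpha_m-B\sum_n\beta_n\le\sum_ef^\circ_e(\alpha_m-\beta_n)\le r\bar c+(1-\theta)\sum_eu_e\nu_e$. Since $V\ge0$, it follows that $\theta\sum_eu_e\nu_e\le r\bar c$, and so
\begin{equation}\label{eq:nusum}
\sum_e\nu_e\le\gamma Nr\bar c/\theta .
\end{equation}

Next we find many APs with low prices. The APs outside $\mathcal N_0$ are full under $f$, so $f$ sends no more into $\mathcal N_0$ than $f^\circ$ does. Hence some link into $\mathcal N_0$ has $f_e<u_e$, and its user has $\alpha_m\le\bar c$. That user has positive flow on at least $N/\gamma$ links. So at least $N/\gamma$ APs have $\beta_n\le\bar c$.

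Finally we find many users with high prices. A user with $\alpha_m=\bar\alpha$ has unused capacity $u_{m\cdot}-1\ge\theta u_{m\cdot}\ge\theta$, and hence at least $\theta N/\gamma$ unsaturated links. Their APs have $\beta_n\ge\bar\alpha-\bar c>0$ and are full. Together they receive at least $B\theta N/\gamma\ge\theta r/\gamma$ units, all from users with $\alpha_m\ge\bar\alpha-\bar c$. So there are at least $\theta r/\gamma$ such users.

Every link between these two groups has $\nu_e\ge\bar\alpha-3\bar c$. By \eqref{eq:nusum}, $(\theta rN/\gamma^2)(\bar\alpha-3\bar c)\le\gamma Nr\bar c/\theta$, which is the claim.
\end{proof}

\subsubsection{Bound on $\Delta$}
Set
\[
\theta=\varepsilon/4,\qquad\gamma=2d\kappa^2,\qquad K=\kappa(3+\gamma^3/\theta^2),\qquad\Lambda=\kappa K+1/\theta .
\]
Below, $N$ is large and implied constants depend only on $(\kappa,d,\varepsilon)$. Fix a lane, and let $\mu_e$, $x^*_e$, $x^\circ_e$ and $S_e$ refer to its virtual links. It satisfies the hypotheses of Section~\ref{sec:sketch} with $q_m=p_m/d\ge1/(d\kappa)$. By Lemma~\ref{lem:lanes},
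\begin{equation}\label{eq:balance}
|x^*_{m\cdot}-q_m|\le\eta,\quad|x^\circ_{m\cdot}-q_m|\le\eta,\quad x^*_{\cdot n}\le\frac Bd+\eta,\quad x^\circ_{\cdot n}\le\frac{(1-4\theta)B}d+\eta .
\end{equation}

If the lane receives no request in a slot, then $\Delta=0$. Otherwise, consider \eqref{eq:static} for the users in $\cM$, with
\[
c_e=1/\mu_e\le\kappa N,\qquad u_e=\xi_m\mu_e\big(1-\theta\one\{W_e\ge1\}\big)\in\Big[\frac1{\gamma N},\frac\gamma N\Big].
\]
On the links of these users, define $f^\circ_e=x^\circ_e/x^\circ_{m\cdot}$ and $f^*_e=\xi_mx^*_e$. By \eqref{eq:balance},
\[
f^\circ_e\le(1+\theta)\xi_mx^\circ_e\le(1+\theta)(1-4\theta)\xi_m\mu_e\le(1-\theta)u_e .
\]
Call the slot \emph{good} if $f^\circ_{\cdot n}\le B$ for all $n$, and \emph{bad} otherwise. This depends only on the arrival set, and so is independent of the current queues.

Given that the lane is drawn, $f^\circ_{\cdot n}$ is a sum of independent terms in $[0,\gamma/N]$. Its mean is at most $(1+\theta)d\,x^\circ_{\cdot n}\le(1-2\theta)B$, so its variance is at most $\gamma B/N$. Bernstein's inequality and a union bound give
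\begin{equation}\label{eq:bad}
\Pb(\text{bad})\le Ne^{-\theta^2N/\gamma}.
\end{equation}
This is the only use of the slack in the AP loads. If $d=1$ and all $p_m=1$, then $f^\circ=x^\circ$, and every slot is good as soon as $x^\circ_{\cdot n}\le B$ for all $n$.

\emph{Bad slots.} The fractional assignment with all entries $1/N$ is feasible, and $\xi_m(\Lambda Z_e-W_e)\ge0$. Therefore
\begin{equation}\label{eq:baddelta}
\Delta\le\frac1N\sum_eg_e\le\kappa(1+\Lambda)MN+\kappa\Lambda|S| .
\end{equation}

\emph{Good slots.} In this paragraph, sums range over the users in $\cM$ and their links. If $W_e=0$, then $Z_e=y_e^+$. If $W_e\ge1$, then $Z_e\ge(1-\theta)y_e^++\theta W_e$. Since $\Lambda y_e^+=\mu_e(a_m-b_n-c_e)^+$ and $\theta\Lambda\ge1$, in both cases
\[
\xi_m(\Lambda Z_e-W_e)\ge u_e(a_m-b_n-c_e)^++(\theta\Lambda-1)\xi_m\one\{W_e\ge1\}.
\]
Lemma~\ref{lem:prices}(i) and weak duality for \eqref{eq:static} now give
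\begin{equation}\label{eq:credit}
\Delta\le V-(\theta\Lambda-1)\sum_e\xi_m\one\{W_e\ge1\}.
\end{equation}
Lemma~\ref{lem:dual} provides an optimal dual solution with entries in $[0,KN]$. For this solution,
\begin{align*}
V&=\sum_ef^*_e(\alpha_m-\beta_n)-\sum_eu_e\nu_e+\sum_m\alpha_m(1-f^*_{m\cdot})+\sum_n\beta_n(f^*_{\cdot n}-B)\\
&\le\sum_ec_ef^*_e+\sum_e(f^*_e-u_e)\nu_e+KNG,
\end{align*}
where $G=\sum_m|1-f^*_{m\cdot}|+\sum_n(f^*_{\cdot n}-B)^+$. Because $x^*_e\le\mu_e\le\kappa/N$,
\[
(f^*_e-u_e)\nu_e\le\theta\kappa K\,\xi_m\one\{W_e\ge1\}.
\]
We chose $\Lambda$ so that $\theta\kappa K=\theta\Lambda-1$. These terms are therefore cancelled in \eqref{eq:credit}, and
\begin{equation}\label{eq:gooddelta}
\Delta\le\sum_e\xi_m\frac{x^*_e}{\mu_e}+KNG .
\end{equation}

By \eqref{eq:balance}, the first sum in $G$ is at most $Md\kappa\eta=O(M/N)$. If $M\le N/\gamma$, the second sum vanishes, since $f^*_{\cdot n}\le M\gamma/N\le B$. Suppose instead that $N<\gamma M$. Given that the lane is drawn, $f^*_{\cdot n}$ has mean at most $B+d\eta$ and variance at most $M\gamma^2/N^2$. The second sum then has expectation at most $Nd\eta+\gamma\sqrt M=O(\sqrt M)$. In both cases,
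\begin{equation}\label{eq:G}
N\,\E G=O(M\sqrt N).
\end{equation}

\subsubsection{Conclusion of the proof}
Let $P=\sum_ex^*_e/\mu_e\le MN$, summed over all links of the lane. The right side of \eqref{eq:gooddelta} is nonnegative and $\E\xi_m=1$. Combining \eqref{eq:bad}, \eqref{eq:baddelta}, \eqref{eq:gooddelta} and \eqref{eq:G}, we obtain in every slot
\[
\E\Delta\le P+O(M\sqrt N)+\kappa\Lambda Ne^{-\theta^2N/\gamma}\,\E|S| .
\]
Apply Lemma~\ref{lem:master} with $\tau=N^{-1/2}$, noting that $\sum_mq_m/\min_mq_m\le\kappa M$. This gives
\[
\big(1-O(N^{-1/2})\big)\av{|S|}\le P+O(M\sqrt N)+\frac\Lambda T\sum_e\frac1{\mu_e}.
\]
As $P\le MN$, the lane satisfies $\limsup_T\av{|S|}\le P+O(M\sqrt N)$. The values of $P$ for the $d$ lanes add up to $\lambda L_0$, and $\lambda\ge M/\kappa$. The theorem follows from \eqref{eq:dominate} and Lemma~\ref{lem:lp}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

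\subsubsection{The relaxed value}
Let each link accept a request only when it is empty, and then with a fixed probability. No request waits behind another, and link $e$ can attain any throughput in $[0,\mu_e/(1+\mu_e)]$. Run the fast links at their maximum. They carry $\frac12-\frac1{N+2}$ requests per user and slot. The remainder is at most $\frac35$, and the slow links of a user can carry $\frac{3N}{4(N+1)}\ge\frac23$. The average load of each AP is at most $M\cdot2/N=1$. Hence
\[
\Jrel\le\frac N2\Big(\frac12-\frac1{N+2}\Big)+N\Big(\frac12+\frac1{N+2}\Big)\le\frac{3N}4+\frac12 .
\]

\subsubsection{The excess backlog}
Take a policy of finite delay that satisfies \eqref{eq:fair} in every slot and \eqref{eq:user} on average. As in Lemma~\ref{lem:lp}, choose horizons along which $\E|S(T)|$ is bounded and the averages below converge. From now on $\av\cdot$ denotes the limit.

Let $\bar I$ and $\bar W$ be the average numbers of empty fast links and of waiting requests on fast links. The fast links hold $MN/4-\bar I+\bar W$ requests and deliver $M/2-2\bar I/N$ per slot. The slow links must deliver the other $M/2+2\bar I/N$, so they hold at least $MN/2+2\bar I$ requests. Therefore
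\begin{equation}\label{eq:excess}
M(J-L_0)\ge\bar I+\bar W=\sum_{n\text{ fast}}\av{Y_n},\qquad Y_n=\sum_m|S_{mn}-1| .
\end{equation}

\subsubsection{Fluctuations at a fast AP}
Fix a fast AP $n$. Let $Y=Y_n$, let $X=\sum_m(S_{mn}-1)$, and let $I$ count its empty links. Then $|X|\le Y$ and $I\le Y$. The increment of $X$ is $\zeta=A_{\cdot n}-D_{\cdot n}$. Given the past and the current assignment, $A_{\cdot n}\in\{0,1\}$ is fixed and $D_{\cdot n}$ is binomial with parameters $M-I$ and $1/M$.

The conditional mean of $\zeta$ is $v=A_{\cdot n}-1+I/M\le I/M$. Since $\E|X(T)|$ is bounded along our horizons, $\av v=0$. It follows that
\begin{equation}\label{eq:smalldrift}
\av{|v|}=2\av{v^+}\le2\av Y/M .
\end{equation}
If $I\le M/2$, then $D_{\cdot n}$ equals $0$ with conditional probability at most $e^{-1/2}$, and equals $1$ with conditional probability at most $(1-1/M)^{M-1}\le1/2$. In that case $\zeta\ne0$ with conditional probability at least $1/3$.

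Put $z=\sqrt M\ge2$. Let $\phi(x)=x^2/2$ for $|x|\le z$, and $\phi(x)=z|x|-z^2/2$ otherwise. This function is convex with $|\phi'|\le z$. Because $\zeta$ is an integer,
\[
\phi(X+\zeta)-\phi(X)\ge\phi'(X)\zeta+\tfrac12\one\{\zeta\ne0,\ |X|\le z-1\}.
\]
The event $Y\le z-1$ implies both $|X|\le z-1$ and $I\le M/2$. By Markov's inequality its probability is at least $1-2\E Y/z$. The time average of the left side above tends to zero, so \eqref{eq:smalldrift} gives
\[
0\ge-\frac{2\av Y}z+\frac16\Big(1-\frac{2\av Y}z\Big),
\]
that is, $\av Y\ge z/14$. There are $M/2$ fast APs, and \eqref{eq:excess} yields $J-L_0\ge\sqrt M/28\ge\sqrt N/40$. \hfill$\square$

\end{document}
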